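# Optimal Edge Recovery Rates for Random Tree Networks Using Information Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many information cascades are needed to recover a given fraction of the edges of a random tree on $n$ vertices. Edge delays are i.i.d. with a fixed bounded density having a finite fourth moment, and all infection times are observed exactly. For the random recursive tree, the benchmark used by Ji, Tang, Tay and Chong, we determine the optimal expected edge recovery rate up to $o(1)$ for every number of cascades. The rate rises from 0 to 1 along a Gaussian curve centered at $2\log n/(\log\log n+2\Delta)$ cascades, where $\Delta$ is the relative entropy of the delay from a Gaussian with the same mean and variance. No procedure beats this curve, even if it knows the density and chooses its sources adaptively. If the density is also piecewise monotone, the curve is attained by an algorithm that does not even know the mean delay. For the uniformly random labeled tree, three cascades recover only a vanishing fraction of the edges, while four recover a positive fraction. In both models, exact distances from $o(n)$ sources recover only a vanishing fraction.

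**Index Terms.** Network topology inference, information cascades, random trees, sample complexity, channel dispersion.

## I. Introduction

When a rumor or an infection moves through a network, the time at which it reaches each vertex is often easier to record than the links it used. Such a record is called a *cascade*. Cascades may be scarce, so it matters how much of the network can be inferred from a given number of them.

Likelihood methods such as NetRate [2] assume a parametric family for the edge delays. Ji, Tang, Tay and Chong [1] assume only that a few moments are known. For trees, they give conditions under which the distances from a set of sources determine the network, and they propose an iterative algorithm that uses the mean delay. They measure its *edge recovery rate* by simulation on random recursive trees, with a constant fraction of the vertices acting as sources. Their work does not determine the best possible rate, or the cost of not knowing the delay distribution.

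The closest guarantee known to us is due to Abrahao, Chierichetti, Kleinberg and Panconesi [3], who recover any tree exactly from $O(\log n)$ cascades with exponential delays. The lower bounds in [3]–[5] concern other graph ensembles and do not identify an optimal recovery rate. Trees with noisy timestamps are treated in [6], and the recovery of special substructures from few cascades in [7], [8]. Moharrami, Moore and Xu [9] compute the fraction of a planted tree that the minimum spanning tree recovers. In their model the weights of different vertex pairs are independent, which is not true of differences of infection times.

Our objective is to find how far the edge recovery rate can be improved. We assume i.i.d. delays with a fixed bounded density and a finite fourth moment, and let $n\to\infty$. We make the following contributions.

1. For the random recursive tree, we determine the optimal expected recovery rate for every number of cascades, up to $o(1)$. Every fixed rate in $(0,1)$ requires $(2+o(1))\log n/\log\log n$ cascades, and we find the center, width and shape of the transition (Theorem 1).
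2. For piecewise monotone densities, we attain this optimum without any statistical knowledge and without control of the sources (Lemma 3 and Theorem 1).
3. For the uniformly random labeled tree, four cascades are necessary and sufficient to keep the expected rate bounded away from zero (Theorem 2).
4. In both models, a procedure that sees only distances needs $\Omega(n)$ sources to reach any fixed positive rate (Proposition 1).

We view the parent of a vertex as a message sent over a noisy channel. The converse adapts the argument of Verdú and Han [11], and the Gaussian curve has the form of the normal approximation in channel coding [12]. A similar viewpoint is used for database alignment in [13]. Our mixture weight follows minimum complexity density estimation [14]. The difficulty here is that the codewords are the infection times of the other vertices, which are strongly dependent through the unknown tree. The result for three cascades reflects the criticality of dimension two for branching systems [15], and uses a hitting probability recursion of the kind studied in [16]. See [17] for the related range of a tree-indexed walk.

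Section II describes the model, and Section III develops the tool for our lower bounds. Section IV presents the algorithm. Sections V and VI treat the two tree models, and Section VII concludes. Proofs are in the appendices.

## II. Graph Model

Let $G=(V,E)$ be a tree on $V=\{1,\dots,n\}$, drawn from one of two models.

- In the *recursive tree*, each vertex $u\ge2$ is independently joined to a uniform element of $\{1,\dots,u-1\}$. This is called the E-R tree in [1].
- The *uniform tree* is uniform over all $n^{n-2}$ trees on $V$.

We observe $m$ cascades. In cascade $j$, every edge receives a fresh delay, and $T_j(u)$ is the total delay on the path $[s_j,u]$ from the source $s_j$ to $u$. Sources may repeat. We write $T(u)=(T_1(u),\dots,T_m(u))$.

**Assumption 1.** The delays are i.i.d. and independent of the tree. Their density $f$ is bounded, vanishes on $(-\infty,0)$, has a finite fourth moment, and does not depend on $n$.

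This assumption is in force throughout, except where we explicitly use unit delays. For a delay $X$, let $\mu$ and $\sigma^2$ be its mean and variance, and put
$$h=-\mathbb E\log f(X),\qquad \nu=\tfrac12+\operatorname{Var}\log f(X),\qquad \Delta=\tfrac12\log(2\pi e\sigma^2)-h .$$
Logarithms are natural. These quantities are finite. Indeed, if $W$ has finite variance and a bounded density $g$, then
$$\mathbb P(g(W)\le e^{-t})\le \mathbb P(|W|>e^{t/3})+2e^{-2t/3},$$
so $\log g(W)$ has all moments.

**Definition 1.** A procedure outputs a set $\hat E$ of $n-1$ vertex pairs. As in [1], its *edge recovery rate* is $R=|E\cap\hat E|/(n-1)$. Let $R^*(n,m)$ be the supremum of $\mathbb ER$ over randomized procedures that know $f$ and the tree model, and that choose each source after seeing the earlier cascades.

In the recursive model, the labels tell these procedures the order in which the vertices arrived. Our algorithm does not use this information. We call the sources *oblivious* if the tree and the sources are jointly independent of the delays. This includes fixed sources and the uniformly random sources of [1].

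For the analysis, we root $G$ at vertex 1. Let $u^{(k)}$ be the $k$-th ancestor of $u$, where $u^{(0)}=u$ counts as an ancestor. Let $\mathcal T_u$ be the subtree rooted at $u$, and $u\wedge u'$ the nearest common ancestor of $u$ and $u'$. Let $X_u\in\mathbb R^m$ be the vector of delays on the edge $\{u,u^{(1)}\}$, and $D(u)$ the sum of the delay vectors along $[1,u]$. A sum of $a$ independent delay vectors has density $p_a=(f^{*a})^{\otimes m}$.

Unless it is explicitly fixed, $v$ denotes a *test vertex*, uniform on $\{2,\dots,n\}$ and independent of everything else. Thus $\mathbb ER=\mathbb P(\{v,v^{(1)}\}\in\hat E)$. We write w.h.p. for "with probability tending to one" and $O_P(1)$ for "bounded in probability". Constants $C$ depend only on $f$ and may change from line to line.

**Lemma 1.** *Fix $k\ge0$. In both models, $v^{(k)}$ exists w.h.p. and $|\mathcal T_{v^{(k)}}|=O_P(1)$. If $S$ is a random set of at most $o(n)$ vertices and $(G,S)$ is independent of $v$, then w.h.p. $S\cap\mathcal T_{v^{(k)}}=\emptyset$.*

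*Proof:* See Appendix A.

## III. Anchors and Lower Bounds

To bound the performance of every procedure, we reveal almost everything and ask for one parent. Let $\mathcal F$ be generated by $v$, all auxiliary randomness, and the pairs $(u^{(1)},X_u)$ for $u\notin\{1,v\}$. Given $\mathcal F$, the parent $v^{(1)}$ is uniform on the set
$$A=\{1,\dots,v-1\}\ \text{ (recursive tree)},\qquad A=V\setminus\mathcal T_v\ \text{ (uniform tree)},$$
and $X_v$ is independent of it with density $p_1$. The set $\mathcal T_v$ is determined by $\mathcal F$. So are the ancestors of $u$ and the vector $D(u)$, for each $u\in A$.

**Definition 2.** An *anchor map* is an $\mathcal F$-measurable assignment of an ancestor $z(u)$ to each $u\in A$. Let $Z=z(v^{(1)})$, and let $Z'$ be the child of $Z$ on $[Z,v]$. We say that $v$ is *shielded* if no source lies in $\mathcal T_{Z'}$.

Every cascade reaches a shielded vertex through $Z$. This is why the next bound holds for adaptive sources.

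**Lemma 2.** *For any procedure, anchor map, number $K\ge1$ and $\mathcal F$-measurable function $r:V\times\mathbb R^m\to[0,\infty)$,*
$$
\begin{aligned}
\mathbb ER\le{}&\frac2K+\mathbb P(v\text{ is not shielded})+\mathbb P\big(p_1(X_v)>r(Z,D(v))\big)\\
&+\mathbb E\min\Big\{1,\ \frac K{|A|}\sum_{z\in z(A)}\int r(z,y)\,dy\Big\}.
\end{aligned}\tag{1}
$$
*The same holds if all delays equal 1, with densities and integrals taken with respect to counting measure on $\mathbb Z^m$.*

*Proof:* See Appendix A.

Our first application concerns the distance information on which the reconstruction theory of [1] is built.

**Proposition 1.** *In either model, suppose that a procedure adaptively chooses $o(n)$ sources and observes only their exact distances to all vertices. Then $\mathbb ER\to0$.*

*Proof:* See Appendix A.

Separating vertex sets of these trees are known to have linear size [10]. Proposition 1 shows that linearly many sources are needed even for a small fixed fraction of the edges. The law of a single infection time depends only on the distance to the source, so knowing all its moments would not help. The proposition does not apply to the algorithm of [1], which compares different vertices within a cascade. We next show how to use such comparisons efficiently.

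## IV. Distribution-Free Tree Inference Algorithm

If $\mathcal T_v$ contains no source, then $T(v)-T(v^{(1)})=X_v$. We therefore look for the vertex $u$ for which $T(v)-T(u)$ most resembles a delay vector.

**Definition 3.** A sequence of probability densities $w=w_m$ on $\mathbb R^m$, vanishing outside $[0,\infty)^m$, is an *admissible weight* if for $X\sim p_1$ and every $\epsilon>0$,
$$\mathbb P\big(\log w(X)\ge\log p_1(X)-\epsilon\sqrt m\big)\to1\quad\text{as }m\to\infty.\tag{2}$$

The choice $w=p_1$ is admissible but requires $f$. To avoid this, consider the functions $\sum_{i=1}^k\alpha_i\mathbf 1_{[a_i,b_i)}$ with $1\le k\le m^{2/5}$, where $\alpha_i>0$ and $a_i<b_i$ belong to the grid $m^{-3}\mathbb Z\cap[0,m]$. Let $\mathcal G_m$ consist of these functions normalized to have integral one, and set
$$w(x)=\frac1{|\mathcal G_m|}\sum_{g\in\mathcal G_m}\prod_{j=1}^m g(x_j).\tag{3}$$

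We call $f$ *piecewise monotone* if $[0,\infty)$ splits into finitely many intervals on each of which $f$ is monotone. Examples are the exponential, Rayleigh, lognormal and truncated Gaussian densities, and Gamma densities of shape at least one.

**Lemma 3.** *The weight (3) is admissible for every piecewise monotone $f$ satisfying Assumption 1.*

*Proof:* See Appendix B.

> **Algorithm 1.** Tree inference with weight $w$
>
> 1. **Input** the vectors $T(u)$, $u\in V$.
> 2. Let $m_0=\lceil3\log n/\log\log n\rceil$. If $m>m_0$, keep the first $m_0$ cascades and set $m=m_0$.
> 3. For each $x\in V$, choose a vertex $\hat u(x)$ maximizing $w(T(x)-T(u))$ over $u\ne x$.
> 4. **Output** the pairs $\{x,\hat u(x)\}$, trimmed or padded arbitrarily to $n-1$ pairs.

Since $\log|\mathcal G_m|=O(m^{2/5}\log m)$, the algorithm with weight (3) takes $n^{2+o(1)}$ arithmetic operations. Step 4 removes at most one pair, so
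$$\mathbb ER\ge\mathbb P(\hat u(v)=v^{(1)})-\frac1{n-1}.$$

The next lemma controls the wrong candidates. Part (a) treats a whole set of them at once, however their infection times depend on each other. Let $\Omega=\{x:w(x)\ge e^{-m(h+0.1)}\}$.

**Lemma 4.** *Fix a tree, the sources and a vertex $v\ne1$. Let $w$ be admissible.*

*(a) Let $a\ge1$ be such that $v^{(a)}$ exists, and put $Y=D(v)-D(v^{(a)})$. Suppose that $\mathcal T_{v^{(a-1)}}$ contains no source and no vertex of a nonempty set $U$. Then for every $\gamma>0$,*
$$\mathbb P\Big(\max_{u\in U}w(T(v)-T(u))>e^\gamma|U|\,p_a(Y)\Big)\le e^{-\gamma}.$$

*(b) We have $\mathbb P(X_v\in\Omega)\to1$ as $m\to\infty$. If $u$ is at distance $b\ge2$ from $v$, then*
$$\mathbb P(T(v)-T(u)\in\Omega)\le\min\{C_b/m,\ (C/\sqrt b)^m\},$$
*where $C_b$ depends only on $f$ and $b$.*

*Proof:* See Appendix B.

## V. The Case of Recursive Trees

### A. The optimal recovery rate

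Let $\Phi$ be the standard normal distribution function, and define
$$c_n=\tfrac12\log\log n+\Delta,\qquad \theta(n,m)=\frac{mc_n-\log n}{\sqrt{m\nu}}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $G$ is the recursive tree. Let $m=m(n)\ge1$ be any sequence, and let $n\to\infty$.*

*(a) $R^*(n,m)=\Phi(\theta(n,m))+o(1)$.*

*(b) For any oblivious sources and any admissible weight, Algorithm 1 satisfies $\mathbb ER\ge\Phi(\theta(n,m))-o(1)$. In particular, this holds for the weight (3) if $f$ is piecewise monotone.*

*Proof:* See Appendix C.

**Corollary 1.** *In the setting of Theorem 1, fix $\rho\in(0,1)$. The least $m$ with $R^*(n,m)\ge\rho$ equals*
$$\frac{\log n}{c_n}+\big(\Phi^{-1}(\rho)+o(1)\big)\sqrt{\frac{\nu\log n}{c_n^3}}.$$

*Proof:* If $m=\log n/c_n+x\sqrt{\nu\log n/c_n^3}+O(1)$ with $x$ fixed, then $\theta(n,m)\to x$. Apply Theorem 1(a) and the monotonicity of $R^*$ in $m$. ∎

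### B. Discussions and implications

Informally, naming a parent takes $\log n$ nats. A typical vertex has depth about $\log n$, so its infection time is nearly Gaussian with variance $\sigma^2\log n$. Given the infection time of its parent, the entropy drops to $h$. The difference $c_n$ is the information that one cascade supplies, and $\nu$ is the variance of this contribution.

Both $\Delta$ and $\nu$ are unchanged when the delay is shifted or rescaled. The optimal curve therefore depends on the shape of $f$, and not on the mean and variance. For piecewise monotone densities, knowledge of either the moments or the shape improves the optimal rate by only $o(1)$.

**Example 1.** For the exponential delays used in [1], we have $2\Delta=\log(2\pi)-1\approx0.84$ and $\nu=3/2$. The transition is centered at
$$\frac{2\log n}{\log\log n+\log(2\pi)-1}$$
cascades, and its width is of order $(\log n)^{1/2}(\log\log n)^{-3/2}$.

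## VI. The Case of Uniform Trees

The uniform tree is much deeper, so its infection times are more spread out. A bounded number of cascades is then informative.

**Theorem 2.** *Suppose that Assumption 1 holds and $G$ is the uniform tree.*

*(a) If $m\le3$, then $R^*(n,m)\to0$.*

*(b) For any four sources fixed in advance, a procedure that knows only $\mu$ achieves $\liminf_n\mathbb ER>0$.*

*(c) For any oblivious sources and any admissible weight, Algorithm 1 satisfies $\lim_{m\to\infty}\liminf_{n\to\infty}\mathbb ER=1$.*

*Proof:* See Appendix D.

The following informal count locates the threshold. About $b^2$ vertices lie within distance $b$ of $v$. Their vectors $T(u)$ spread over a length $b$ in the direction $(1,\dots,1)$, and over a length $\sqrt b$ in each of the other $m-1$ directions. Each dyadic scale $b$ thus contributes about $b^{(3-m)/2}$ plausible parents. The sum over scales converges exactly when $m\ge4$. The case $m=3$ is critical, and there the proof needs more than this first moment count.

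## VII. Conclusion

Under Assumption 1, we have found the asymptotically optimal edge recovery rate for the recursive tree. For piecewise monotone densities, it is attained without statistical knowledge. For the uniform tree, a positive rate first becomes possible with four cascades.

These results are asymptotic, and the error terms in our proofs decay slowly, so we make no numerical prediction for the 500-vertex trees of [1]. Our recovery guarantees do not cover exact recovery, graphs with cycles, or delay laws that vary between edges.

## Appendix A: Proofs of Results in Sections II and III

The appendices use the following published facts. A *signed sum* of delays is a sum of independent delays with coefficients $\pm1$.

- **(F1)** In the uniform tree, the subtree at a uniform vertex converges in distribution to the Galton–Watson tree $\mathcal T$ with Poisson(1) offspring [18]. This tree is almost surely finite, and each generation has mean size one.
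- **(F2)** Under Assumption 1, the relative entropy of $f^{*a}$ from the Gaussian with the same mean and variance is at most $C/a$ [19, Theorem 1.1 and (1.5)].
- **(F3)** A signed sum of $b\ge2$ delays has entropy at least $h+\frac12\log2$, by the entropy power inequality [20].
- **(F4)** The local limit theorem for bounded densities [21, Ch. VII] gives $\|f^{*a}\|_\infty\le C/\sqrt a$. Hence a signed sum of $b$ delays has density at most $C/\sqrt b$, because at least half of its signs agree.
- **(F5)** By Cayley's formula for rooted forests, a given path with $b$ edges is contained in $(b+1)n^{n-b-2}$ trees on $V$.

For the recursive tree and an integer $1\le t\le n$, put $B_x(t)=\{u:u\wedge x>t\}$. If $x>t$, this is the subtree of the oldest ancestor of $x$ whose label exceeds $t$. Otherwise it is empty. Part (a) of the next lemma is classical [22].

**Lemma A.1.** *In the recursive tree, the following hold.*

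*(a) For fixed $x$, the events "$i$ is an ancestor of $x$", $i<x$, are independent and have probabilities $1/i$.*

*(b) $\mathbb E|B_x(t)|\le3n/t$.*

*(c) If $|S|\le m$ and $(G,S)$ is independent of $v$, then $\mathbb P(B_v(t)\cap S\neq\emptyset)\le4m/\sqrt t$.*

*Proof:* (a) Scan the labels downwards. When $i$ is reached, the parent of the last ancestor found is uniform on $\{1,\dots,i\}$, whatever was seen before.

(b) For $u\ne x$, scan both ancestral lines in this way. Until they meet, the two unexposed parents are independent. Thus $\mathbb P(u\wedge x=i)\le i^{-2}$ for $i<\min(u,x)$, while this probability is $1/i$ for $i=\min(u,x)$. It follows that $\mathbb P(u\wedge x>t)\le2/t$. Sum over $u$ and add one for $u=x$.

(c) We have $B_u(t)=B_x(t)$ whenever $u\in B_x(t)$. Hence $\max_x|B_x(t)|^2\le\sum_u|B_u(t)|$, and (b) gives $\mathbb E\max_x|B_x(t)|\le n\sqrt{3/t}$. The event in question is $v\in\bigcup_{s\in S}B_s(t)$. Its probability is at most $mn\sqrt{3/t}/(n-1)\le4m/\sqrt t$. ∎

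*Proof of Lemma 1:* In the recursive tree, $\mathbb P(x^{(1)}\le\epsilon x)\le2\epsilon$ for each $x\ge2$. Iterating, for every $\delta>0$ there is $\epsilon>0$ such that, for large $n$, the vertex $v^{(k)}$ exists and exceeds $\epsilon n$ with probability at least $1-\delta$. In that case $\mathcal T_{v^{(k)}}\subseteq B_v(\lfloor\epsilon n\rfloor)$, and the latter set has expected size $O(1/\epsilon)$.

In the uniform tree, let $N_k$ denote the size of generation $k$ of a rooted tree, and let $x$ be uniform on $V$. Grouping vertices by their $k$-th ancestors and using (F1), we obtain
$$
\begin{aligned}
\tfrac1n\mathbb E\,\#\{u:u^{(k)}\text{ exists},\ |\mathcal T_{u^{(k)}}|\le M\}&=\mathbb E[N_k(\mathcal T_x);|\mathcal T_x|\le M]\\
&\to\mathbb E[N_k(\mathcal T);|\mathcal T|\le M].
\end{aligned}
$$
The limit increases to one as $M\to\infty$.

For the last claim, the subtrees that contain a given vertex are nested. Hence at most $M|S|=o(n)$ vertices lie in a subtree of size at most $M$ that meets $S$. Let $n\to\infty$ and then $M\to\infty$. ∎

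*Proof of Lemma 2:* Given $\mathcal F$ and a pair $(z,y)$ with $z\in z(A)$, we simulate the procedure. If it requests a source in $\mathcal T_v$, we abort. Otherwise, in cascade $j$, we report the true times outside $\mathcal T_v$, which are determined by $\mathcal F$ and the source. For $x\in\mathcal T_v$, we report
$$T_j(z)+y_j-D_j(z)+(\text{total delay on }[v,x]\text{ in cascade }j).$$
Let $\mathcal L(z,y)$ be the set of neighbors of $v$ in the simulated output. Replace it by $\emptyset$ if we aborted or if it has more than $K$ elements.

If $v$ is shielded, induction on $j$ shows that the simulation with $(z,y)=(Z,D(v))$ coincides with the real run. The degree of $v$ in the real output has mean at most 2, so it exceeds $K$ with probability at most $2/K$. Outside the events counted by the first three terms of (1), success therefore requires
$$v^{(1)}\in\mathcal L(Z,D(v))\quad\text{and}\quad p_1(X_v)\le r(Z,D(v)).$$
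Given $\mathcal F$ and $v^{(1)}=u$, the vector $D(v)$ has density $p_1(y-D(u))$. Given $\mathcal F$, the displayed event thus has probability at most
$$\frac1{|A|}\sum_{u\in A}\int\mathbf 1\{u\in\mathcal L(z(u),y)\}\,r(z(u),y)\,dy\le\frac K{|A|}\sum_{z\in z(A)}\int r(z,y)\,dy.$$
The argument is unchanged for counting measure. ∎

*Proof of Proposition 1:* Observing distances is the same as observing cascades with unit delays. Fix $k$, and let $z(u)=u^{(k)}$ if this ancestor exists and $z(u)=u$ otherwise. By Lemma 1, $v$ is shielded w.h.p.

Let $r$ be the indicator of $\{(z(u),D(u)+\mathbf 1):u\in A\}$, where $\mathbf 1=(1,\dots,1)$. The third term of (1) is then zero. Vertices with the same $k$-th ancestor give the same pair, so the number of pairs is at most
$$N=\#\{u:u\text{ has depth}<k\}+\#\{x:|\mathcal T_x|>k\}.$$
Lemma 1 gives $\lim_k\limsup_n\mathbb EN/n=0$. Also $n/|A|=O_P(1)$ in both models. In (1), let $n\to\infty$, then $k\to\infty$, and then $K\to\infty$. ∎

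## Appendix B: Proofs of Results in Section IV

*Proof of Lemma 3:* Let $m$ be large and $\eta=m^{-1/3}$. Only $O(m^{1/3}\log m)$ of the levels $m^{-3}(1+\eta)^i$, $i\ge0$, lie below $\|f\|_\infty$. By piecewise monotonicity, the set $\{x\in[0,m]:f(x)\ge m^{-3}\}$ splits into $O(m^{1/3}\log m)$ intervals on each of which $f$ stays between two consecutive levels.

Shrink each interval to a possibly empty interval $[a,b)$ with grid endpoints, losing length at most $2m^{-3}$. Let $H$ be the union of the resulting intervals. A delay falls outside $H$ with probability at most
$$\int_m^\infty f+m^{-2}+O(m^{-8/3}\log m)=O(m^{-2}).$$
So w.h.p. all coordinates $X_1,\dots,X_m$ of $X$ lie in $H$.

On each interval, let $\bar f$ be the average of $f$. Rounding these averages up to the grid and normalizing gives $g\in\mathcal G_m$ with $g\ge\bar f/(1+m^{-2})$ on $H$. Put $\xi_j=\log(f(X_j)/\bar f(X_j))$ if $X_j\in H$, and $\xi_j=0$ otherwise. Then $|\xi_j|\le\eta$, and
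$$\mathbb E\xi_j\le\int_H f\,\frac{f-\bar f}{\bar f}=\int_H\frac{(f-\bar f)^2}{\bar f}\le\eta^2 .$$
Chebyshev's inequality gives $\sum_j\xi_j\le2m^{1/3}$ w.h.p. Keeping only the term $g$ in (3), we conclude that w.h.p.
$$\log p_1(X)-\log w(X)\le\log|\mathcal G_m|+2m^{1/3}+m^{-1}=o(\sqrt m).\qquad∎$$

*Proof of Lemma 4:* (a) Condition on all delays except those on $[v^{(a)},v]$. Paths between vertices outside $\mathcal T_{v^{(a-1)}}$ avoid these $a$ edges. Hence $T(v^{(a)})$ and the vectors $T(u)$, $u\in U$, are now fixed, and $T(v)=T(v^{(a)})+Y$ with $Y\sim p_a$. The function
$$r(y)=\sum_{u\in U}w\big(T(v^{(a)})+y-T(u)\big)$$
has integral $|U|$. Therefore $\mathbb E[r(Y)/p_a(Y)]\le|U|$, and Markov's inequality proves the claim.

(b) The first claim follows from (2) and the law of large numbers. For the second, note that $\Omega$ has volume at most $e^{m(h+0.1)}$. The coordinates of $W=T(v)-T(u)$ are independent signed sums of $b$ delays. By (F4), the density $g$ of $W$ is at most $(C/\sqrt b)^m$. Multiplying by the volume of $\Omega$ and enlarging $C$ gives one of the two bounds.

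There are finitely many sign patterns, and $\frac12\log2>0.3$. Hence (F3) and Chebyshev's inequality give $g(W)\le e^{-m(h+0.2)}$ except with probability $C_b/m$. It follows that $\mathbb P(W\in\Omega)\le C_b/m+e^{-0.1m}$, which gives the other bound after enlarging $C_b$. ∎

## Appendix C: Proof of Theorem 1

Put $\ell=\log n$ and $c(a)=\frac12\log(2\pi e\sigma^2a)-h$, so that $c_n=c(\ell)$. We begin with a statement about sums.

**Lemma C.1.** *Let $Y$ be a sum of $a$ independent delay vectors, one of which is $X$. Put $I_a=\log(p_1(X)/p_a(Y))$.*

*(a) $\mathbb E|I_a-mc(a)|\le C(\sqrt m+m/a)$.*

*(b) If $m\to\infty$ and $a/\sqrt m\to\infty$, then $(I_a-mc(a))/\sqrt{m\nu}$ converges in law to $\mathcal N(0,1)$.*

*Proof:* Let $\varphi_a$ be the Gaussian density with the mean and covariance of $Y$. Put $\Lambda=\log(p_a(Y)/\varphi_a(Y))$ and $N_j=(Y_j-a\mu)/(\sigma\sqrt a)$. Then
$$I_a-mc(a)=\sum_{j=1}^m\zeta_j-\Lambda,\qquad \zeta_j=\log f(X_j)+h+\tfrac12(N_j^2-1).$$
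By (F2), $\mathbb E\Lambda\le Cm/a$. Since $\mathbb Ee^{-\Lambda}\le1$, the negative part of $\Lambda$ has mean at most one. Thus $\mathbb E|\Lambda|\le Cm/a+2$. The $\zeta_j$ are i.i.d. and centered, with variance bounded uniformly in $a$. This proves (a).

As $a\to\infty$, the pair $(X_1,N_1)$ converges in law to a delay and an independent standard Gaussian. Moreover $\mathbb EN_1^4\to3$. Hence $N_1^4$ is uniformly integrable, and so is $\zeta_1^2$. It follows that $\operatorname{Var}\zeta_1\to\nu$ and that Lindeberg's condition holds. Since $\mathbb E|\Lambda|=o(\sqrt m)$, this proves (b). ∎

### Preliminary reductions

For large $n$, both $\theta(n,m)$ and $R^*(n,m)$ are nondecreasing in $m$. We have $\theta\to-\infty$ at $m=\lceil\ell/\log\ell\rceil$ and $\theta\to+\infty$ at $m=m_0$. Algorithm 1 uses at most $m_0$ cascades. It therefore suffices to treat
$$\ell/\log\ell\le m\le m_0.$$

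Write $B(t)=B_v(t)$. For an integer $1\le t<v$, let $a(t)$ be the number of ancestors of $v$, including $v$, whose labels exceed $t$. Then $B(t)=\mathcal T_{v^{(a(t)-1)}}$. Put
$$Y(t)=D(v)-D(v^{(a(t))}),\qquad I(t)=\log\frac{p_1(X_v)}{p_{a(t)}(Y(t))}.$$
Given $G$ and $v$, the variable $I(t)$ has the law of $I_{a(t)}$.

Let $\mathcal E$ be the event that $v>n/\ell$ and
$$|a(t)-\log(n/t)|\le\ell^{1/2}(\log\ell)^{1/4}\quad\text{for all }1\le t<v.$$
Given $v$, Lemma A.1(a) expresses $a(t)-1$ as a partial sum of independent Bernoulli variables with total variance at most $\ell$. Its mean is $\log(v/t)+O(1)$. Kolmogorov's maximal inequality therefore gives $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, for all $t\le n^{2/3}$, we have $a(t)\ge\ell/4$ and
$$|mc(a(t))-mc_n|\le\frac{2m}{\ell}|a(t)-\ell|\le\eta_n(\log t+\sqrt m),\tag{4}$$
where $\eta_n=O((\log\ell)^{-1/4})$. Lemma C.1(b) holds along every sequence $a\ge\ell/4$, and hence uniformly over such $a$. Consequently, for deterministic $t$ with $\log t=O(\sqrt m)$,
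$$\frac{I(t)-mc_n}{\sqrt{m\nu}}\ \Longrightarrow\ \mathcal N(0,1).\tag{5}$$

### The upper bound in part (a)

Let $J=m^4$, and let $z(u)$ be the nearest ancestor of $u$ with label at most $J$. On $\mathcal E$, we have $\mathcal T_{Z'}=B(J)$ and $D(v)-D(Z)=Y(J)$. By Lemma A.1(c), $v$ is shielded w.h.p., uniformly over procedures.

Apply Lemma 2 with $K=m$ and
$$r(z,y)=\frac{v-1}{m^2J}\sum_{a\ge1}\frac{p_a(y-D(z))}{a(a+1)}.$$
There are at most $J$ anchors, so the last term of (1) is at most $1/m$. On $\mathcal E$, the event in the third term implies
$$I(J)>\log\frac{v-1}{m^2J\,a(J)(a(J)+1)}\ge\ell-O(\log\ell).$$
Since $\log\ell=o(\sqrt m)$, (5) bounds its probability by $\Phi(\theta)+o(1)$. Thus $R^*(n,m)\le\Phi(\theta)+o(1)$. The matching lower bound follows from part (b) with $w=p_1$ and fixed sources.

### Part (b)

There is nothing to prove when $\theta\to-\infty$. Passing to subsequences, we may assume that $\theta\ge-\theta_0$ for a constant $\theta_0>0$. That is,
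$$mc_n\ge\ell-\theta_0\sqrt{m\nu}.\tag{6}$$
Fix $\epsilon>0$ and $\omega\ge8(\theta_0\sqrt\nu+\epsilon+1)$. Set $t_0=\lceil e^{\omega\sqrt m}\rceil$ and $t_i=t_{i-1}^2$, stopping at the first index $k$ with $t_k\ge n^{1/3}$. Then $t_k<n^{2/3}$. Finally, set $t_{k+1}=\lfloor n\exp(-\ell^{0.9})\rfloor$.

The following hold w.h.p.: the event $\mathcal E$ occurs, $B(t_0)$ contains no source (Lemma A.1(c)), and $X_v$ satisfies the inequality in (2). We bound the failure probabilities on the intersection of these events. The first two do not involve the delays, so Lemma 4 applies conditionally on the tree, the sources and $v$.

The parent of $v$ has weight $w(X_v)$. Call a set *beaten* if all its vertices have strictly smaller weight. On $\mathcal E$, the vertices outside $\mathcal T_{v^{(1)}}$ are partitioned into
$$
\begin{gathered}
U_0=V\setminus B(t_0),\qquad U_i=B(t_{i-1})\setminus B(t_i)\quad(1\le i\le k+1),\\
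U_{k+2}=B(t_{k+1})\setminus\mathcal T_{v^{(1)}}.
\end{gathered}
$$
For $i\le k+1$, we use Lemma 4(a) with $a=a(t_i)$. Outside an event of probability $e^{-\gamma}$, the set $U_i$ is beaten whenever
$$I(t_i)>\log|U_i|+\gamma+\epsilon\sqrt m.\tag{7}$$

*The set $U_0$.* Take $\gamma=\epsilon\sqrt m$ and use $|U_0|\le n$. By (5), inequality (7) holds with probability at least $\Phi(\theta-2\epsilon/\sqrt\nu)-o(1)$.

*The sets $U_1,\dots,U_k$.* Put $\lambda_i=\log t_{i-1}\ge2^{i-1}\omega\sqrt m$, and take $\gamma=\lambda_i/8$. By Lemma A.1(b), $\log|U_i|\le\ell-7\lambda_i/8$ except with probability $3e^{-\lambda_i/8}$. It then suffices for (7) that
$$I(t_i)>\ell-3\lambda_i/4+\epsilon\sqrt m.$$
By (4), (6) and the choice of $\omega$, for large $n$ we have
$$mc(a(t_i))\ge\ell-\theta_0\sqrt{m\nu}-\eta_n(2\lambda_i+\sqrt m)\ge\ell-\lambda_i/4+\epsilon\sqrt m.$$
Failure thus requires $I(t_i)\le mc(a(t_i))-\lambda_i/2$. By Lemma C.1(a), this has probability at most $C\sqrt m/\lambda_i$. The total failure probability for these sets is at most
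$$\sum_{i=1}^k\big(4e^{-\lambda_i/8}+C\sqrt m/\lambda_i\big)\le 2C/\omega+o(1).$$

*The set $U_{k+1}$.* Its expected size is at most $3n^{2/3}$, so $\log|U_{k+1}|\le0.7\ell$ w.h.p. On $\mathcal E$, we have $a(t_{k+1})\ge\ell^{0.9}/2$, and hence $c(a(t_{k+1}))\ge(0.9-o(1))c_n$. By (6) and Lemma C.1(a), $I(t_{k+1})\ge0.85\ell$ w.h.p. So (7) holds w.h.p. with $\gamma=0.1\ell$.

*The set $U_{k+2}$.* By Lemma A.1(b), $\log|U_{k+2}|\le2\ell^{0.9}=o(m)$ w.h.p. Apply Lemma 4(a) with $a=2$ and $\gamma=\sqrt m$. We need (7) with
$$I_2=\log\frac{p_1(X_v)}{p_2(X_v+X_{v^{(1)}})}$$
on the left. This holds w.h.p., since the law of large numbers and (F3) give $I_2\ge0.3m$ w.h.p.

*The set $\mathcal T_{v^{(1)}}\setminus\{v,v^{(1)}\}$.* It has size $O_P(1)$ by Lemma 1. For a child $u$ of $v$, the vector $T(v)-T(u)$ has negative coordinates and hence weight zero. The other vertices have distance from $v$ between 2 and $|\mathcal T_{v^{(1)}}|$. By Lemma 4(b), w.h.p. all their difference vectors lie outside $\Omega$, while $X_v\in\Omega$.

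Combining the five cases gives
$$\mathbb P(\hat u(v)=v^{(1)})\ge\Phi(\theta-2\epsilon/\sqrt\nu)-2C/\omega-o(1).$$
Letting $\epsilon\to0$ and $\omega\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

For part (a), it suffices to take $m=3$. Fix a cube $Q=[0,L]^3$. For a vertex $x$, let $F_k(x)$ consist of generations $0,\dots,k-1$ of $\mathcal T_x$, and put
$$W_k(x)=\operatorname{vol}\bigcup_{u\in F_k(x)}(D(u)+Q).$$
The union contains about $k$ cubes on average. We show that they overlap heavily.

**Lemma D.1.** *For fixed $L$, there are numbers $\beta_k=o(k)$ such that*
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{x\in V}W_k(x)\le\beta_k.$$

*Proof:* Give the edges of the Galton–Watson tree $\mathcal T$ independent delay vectors. Let $\psi_k(y)$ be the probability that $y$ lies in the corresponding union of cubes for its root, and put $\beta_k=\int\psi_k\le L^3k$.

For $x$ uniform on $V$, we have $\mathbb E|F_k(x)|\le k$, because each vertex belongs to at most $k$ of the sets $F_k(\cdot)$. The quantity $L^3|F_k(x)|-W_k(x)$ is nonnegative and depends only on $\mathcal T_x$ and its delays. By (F1) and Fatou's lemma, the lower limit of its mean is at least $L^3k-\beta_k$. Hence $\limsup_n\mathbb EW_k(x)\le\beta_k$.

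It remains to show that $\beta_k=o(k)$. Put $g_k=\psi_k*p_1$, which takes values in $[0,1]$. The number of children of the root whose first $k$ generations cover $y$ is Poisson with mean $g_k(y)$. Therefore
$$\psi_{k+1}\le\mathbf 1_Q+1-e^{-g_k}\le\mathbf 1_Q+g_k-\tfrac13g_k^2.$$
Integrating, and using $\int g_k=\beta_k\le\beta_{k+1}$, gives $\int g_k^2\le3L^3$. Since $\psi_{k+1}\le\mathbf 1_Q+g_k$, the increasing limit $\psi=\lim_k\psi_k$ is square integrable.

Fix $M>0$. Let $H_k$ be the set of points within distance $M\sqrt k$ of the segment $\{t\mu\mathbf 1:0\le t\le k\}$. Its volume is $O(k^2)$; this is where $m=3$ is used. For any fixed ball $H$, the Cauchy–Schwarz inequality gives
$$\int_{H_k}\psi_k\le\operatorname{vol}(H)+\operatorname{vol}(H_k)^{1/2}\Big(\int_{H^c}\psi^2\Big)^{1/2}.$$
Taking $H$ large shows that the left side is $o(k)$.

For large $k$, Chebyshev's inequality shows that the cube of a given vertex in a generation $i<k$ leaves $H_k$ with probability at most $12\sigma^2/M^2$. Each generation has mean size one, so
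$$\int_{H_k^c}\psi_k\le12\sigma^2L^3k/M^2.$$
Thus $\limsup_k\beta_k/k\le12\sigma^2L^3/M^2$, and $M$ is arbitrary. ∎

**(a)** Fix $k$, and let $\tau$ be an auxiliary uniform element of $\{0,\dots,k-1\}$. Let $z(u)$ be the nearest ancestor of $u$ whose depth is congruent to $\tau$ modulo $k$. If there is none, put $z(u)=u$. By Lemma 1, $v$ is shielded and $|A|\ge n/2$ w.h.p. Take
$$r(z,y)=\|f\|_\infty^3\,\mathbf 1\{y\in D(u)+Q\text{ for some }u\in A\text{ with }z(u)=z\}.$$
The third term of (1) is at most $\mathbb P(X_v\notin Q)$. Moreover,
$$\sum_z\int r(z,y)\,dy\le\|f\|_\infty^3\Big(L^3\,\#\{u:\operatorname{depth}(u)<k\}+\sum_{x:\ \operatorname{depth}(x)\equiv\tau}W_k(x)\Big).$$
By Lemmas 1 and D.1, the mean of the right side is at most $\|f\|_\infty^3\,n(\beta_k/k+o(1))$. Lemma 2 now yields
$$\limsup_nR^*(n,3)\le\frac2K+\mathbb P(X_v\notin Q)+2K\|f\|_\infty^3\frac{\beta_k}k.$$
Let $k\to\infty$, and then let $K,L\to\infty$.

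**(b)** Call a pair $\{u,u'\}$ *close* if $\|T(u)-T(u')\|_\infty\le8\mu$. The procedure outputs a uniformly random set of $n-1$ close pairs. If there are fewer, it outputs all of them and pads the set. By Markov's inequality, each edge is close with probability at least $1/2$. These events are independent, so w.h.p. at least $n/3$ edges are close.

We show that the expected number of close pairs is at most $Cn$. Fewer than $n$ pairs contain $s_1$, so fix distinct $u,u'\ne s_1$. For $0\le a\le b$, let $E_{a,b}$ be the event that $[u,u']$ has $b$ edges and that its vertex nearest to $s_1$ is at distance $a$ from $u$.

There are at most $n^{b-1}$ possible paths avoiding $s_1$. By (F5) and symmetry among the vertices of the path, each is contained in $n^{n-b-2}$ trees with the required nearest vertex. There are at most $n^{b-2}$ possible paths with $s_1$ in position $a$. Hence
$$\mathbb P(E_{a,b})\le\frac1n+\frac{b+1}{n^2}\le\frac2n.$$

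Given a tree in $E_{a,b}$, the four coordinates of $T(u)-T(u')$ are independent. By (F4), each lies in $[-8\mu,8\mu]$ with probability at most $C/\sqrt b$. The first has mean $(2a-b)\mu$ and variance $b\sigma^2$. For this coordinate, Chebyshev's inequality improves the bound to
$$C\min\{b^{-1/2},\ b/(2a-b)^2\}.$$
Splitting at $|2a-b|=b^{3/4}$ shows that the sum of this bound over $a$ is at most $Cb^{1/4}$. Therefore
$$\mathbb P(\{u,u'\}\text{ is close})\le\frac Cn\sum_{b\ge1}b^{-3/2}\,b^{1/4}=O(1/n),$$
as required.

With probability at least $1/2-o(1)$, there are thus at most $2Cn$ close pairs, of which at least $n/3$ are edges. Each is selected with probability at least $\min\{1,(n-1)/(2Cn)\}$. Hence $\liminf_n\mathbb ER>0$.

**(c)** Fix $m$ and let $n\to\infty$. By Lemma 1, w.h.p. $\mathcal T_v$ contains no source. The parent of $v$ then has weight $w(X_v)$, and its children have weight zero. By (F5), the expected number of vertices at distance $b$ from $v$ is at most $b+1$. Lemma 4(b) gives
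$$\limsup_n\mathbb P(\hat u(v)\ne v^{(1)})\le\mathbb P(X_v\notin\Omega)+\sum_{b\ge2}(b+1)\min\{1,\ C_b/m,\ (C/\sqrt b)^m\}.$$
Every term tends to zero as $m\to\infty$. For $m\ge6$, the summand is at most $(b+1)C^6b^{-3}$. Dominated convergence completes the proof. ∎

## References

[1] F. Ji, W. Tang, W. P. Tay, and E. K. P. Chong, "Network topology inference using information cascades with limited statistical knowledge," arXiv:1706.09192.

[2] M. Gomez-Rodriguez, D. Balduzzi, and B. Schölkopf, "Uncovering the temporal dynamics of diffusion networks," in *Proc. ICML*, 2011.

[3] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi, "Trace complexity of network inference," in *Proc. ACM SIGKDD*, 2013; arXiv:1308.2954.

[4] P. Netrapalli and S. Sanghavi, "Finding the graph of epidemic cascades," arXiv:1202.1779.

[5] K. Park and J. Honorio, "Information-theoretic lower bounds for recovery of diffusion network structures," arXiv:1601.07932.

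[6] J. Hoffmann and C. Caramanis, "Learning graphs from noisy epidemic cascades," arXiv:1903.02650.

[7] E. Mossel and A. Sridhar, "Finding super-spreaders in network cascades," arXiv:2403.03205.

[8] M. Dreveton, P. Mürmann, and P. Thiran, "Estimation and recovery of a planted dense subgraph from a single network cascade," arXiv:2610.08766.

[9] M. Moharrami, C. Moore, and J. Xu, "The planted spanning tree problem," arXiv:2502.08790.

[10] J. Komjáthy and G. Ódor, "Metric dimension of critical Galton–Watson trees and linear preferential attachment trees," *European J. Combin.*, vol. 95, 2021.

[11] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[12] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

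[14] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[15] O. Kallenberg, "Stability of critical cluster fields," *Math. Nachr.*, vol. 77, 1977.

[16] S. P. Lalley and X. Zheng, "Occupation statistics of critical branching random walks in two or higher dimensions," *Ann. Probab.*, vol. 39, 2011.

[17] J.-F. Le Gall and S. Lin, "The range of tree-indexed random walk," *J. Inst. Math. Jussieu*, vol. 15, 2016.

[18] D. Aldous, "Asymptotic fringe distributions for general families of random trees," *Ann. Appl. Probab.*, vol. 1, 1991.

[19] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, pp. 2479–2512, 2013.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[21] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

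[22] L. Devroye, "Applications of the theory of records in the study of random trees," *Acta Inform.*, vol. 26, 1988.
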